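# Global Convergence of the Levenberg-Marquardt Algorithm and Its Derivative Free Analogue for Fitting Positive Sums of Exponentials by Variable Projection

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study least squares fitting by $N$ real exponentials at $M\ge 2N$ arbitrary points, with the amplitudes eliminated by variable projection. Let the data be a sum of $N$ exponentials with positive amplitudes. Suppose that the ratio of the damping to the residual norm is bounded and exceeds an explicit constant, and that the difference increments lie below a threshold independent of the start. We prove that the finite difference Levenberg-Marquardt iteration then finds the true rates from every starting vector with distinct entries. The convergence is quadratic if the increments are of the order of the residual, or if exact derivatives are used. With sufficiently small noise and increments tending to zero, every such run converges to the global least squares solution. No separation of the rates is assumed. Positive data with any number of terms are also treated, and examples show what fails without damping, positivity or variable projection.

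## 1. Introduction

Brown and Dennis [2] proved local convergence for a finite difference form of the Levenberg-Marquardt method [14, 15] in which damping and increment are tied to the size of the residual. Their experiments on an exponential model showed more than their theorems explain. The damped method succeeded from all fourteen starting points, with or without derivatives, while Gauss' method failed from five. General global theory yields only stationarity, and in exponential fitting a descent method can be defeated by rates which merge or run off to infinity. We prove that for positive sums, once the amplitudes are eliminated, both dangers are absent. For exact data with the right number of terms we identify the set of successful starts completely.

Elimination of the amplitudes is the variable projection of Golub and Pereyra [6, 7]. It is a standard tool for this problem [9, 13]. The approximation theory of positive sums is classical; see Kammler [11], Ruhe [18] and Braess [1]. Our counting of zeros and splitting of multiple rates adapt arguments from that theory and from Gaussian quadrature with multiple nodes [12].

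The nearest convergence theorems known to us are of three kinds. Some are local [4, 20]. Some are global but use many more terms than the data contain [3]. Others replace the problem by a convex one over measures [19]. Prony's algebraic method needs no start, but requires equally spaced samples (see [13]). We know of no earlier proof that a least squares iteration with just $N$ terms converges globally for general $N$ and general samples.

## 2. Description of the Methods

Fix points $t_1<\dots<t_M$ and weights $w_i>0$, with $M\ge 2N$, and put $\tau=t_M-t_1$. Norms are Euclidean, and $e_j$ is the $j$-th unit vector. Let
$$k(\lambda)=(w_ie^{\lambda t_i})_{i=1}^M .$$
The problem is to approximate $y\in\mathbb R^M$ by $\sum_{j=1}^N a_jk(x_j)$. We call $y$ *positive, with $m$ terms,* if
$$y=\sum_{l=1}^m b_l\,k(z_l),\qquad z_1<\dots<z_m,\quad b_l>0,\quad m\ge1. \tag{1}$$

For a list $x$ of real numbers, let $V(x)$ be the span of $k(\xi),k'(\xi),\dots,k^{(\nu_\xi-1)}(\xi)$, where $\xi$ runs over the values in the list and $\nu_\xi$ is the multiplicity of $\xi$. Two equal finite entries are called a *tie*. Let $P(x)$ be the orthogonal projector onto $V(x)$. For $x\in\mathbb R^N$ set
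$$F(x)=y-P(x)y,\qquad f(x)=\|F(x)\|,\qquad \phi(x)=f(x)^2 .$$
In the absence of ties, $F(x)$ is the residual left by the best amplitudes. These amplitudes are not constrained in sign. The map $F$ is symmetric in its arguments, and we shall see that it is smooth. Its Jacobian is $J$.

Let $A=A(x,h)$ have the columns $(F(x+he_j)-F(x))/h$, with $A(x,0)=J(x)$. The method of [2] is
$$x^{(n+1)}=x^{(n)}+s^{(n)},\qquad s=-(\mu I+A^TA)^{-1}A^TF(x), \tag{2}$$
where $s^{(n)}$ is formed with $x=x^{(n)}$, $h=h_n$, $\mu=\mu_n$. The choice $h_n=0$ gives the Levenberg-Marquardt method itself, so every result below applies to it. If $F(x^{(n)})=0$, the sequence is constant from then on.

Our main damping rule involves no line search and no acceptance test:
$$\mu_n=c_nf(x^{(n)}),\qquad 2K\le c_n\le\bar c,\qquad K=3N\tau^2\|y\|. \tag{3}$$
Here $\bar c$ is any fixed bound.

For positive data with $N$ terms and sufficiently small increments, Theorem 1 shows that (2), (3) reaches the true rates if and only if $x^{(0)}$ has no tie. Theorem 2 treats other numbers of terms and other damping rules, with increments tending to zero.

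## 3. Convergence Results

We first extend the problem to infinite rates. We then show that, at critical points with nonzero residual, ties and infinite rates both repel the iteration.

We use *Descartes' rule* [17, Part V]: a nonzero real exponential sum has at most as many real zeros, counted with multiplicity, as its coefficients have sign changes when ordered by exponent. Zero terms are deleted whenever sign changes or runs of equal sign are counted.

Lemmas 1–3 require only $M>N$.

**Lemma 1.** A list $x$ of length $L\le M$ has $\dim V(x)=L$. On $\mathbb R^N$ the projector $P$ is smooth, and its derivatives of each order are bounded. Moreover
$$\|F''(x)[a,a]\|\le K\|a\|^2\qquad(x,a\in\mathbb R^N).$$

*Proof.* The divided differences $k[x_1],\dots,k[x_1,\dots,x_L]$ lie in $V(x)$. Let $\omega(x)$ be their exterior product. Its coordinate for a set $S$ of $L$ sample indices is
$$\omega_S(x)=\frac{\det(w_ie^{t_ix_j})_{i\in S,\,j\le L}}{\prod_{i<j}(x_j-x_i)}
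=C_S\int_{U(L)}\exp\Big(\sum_j x_j(UT_SU^*)_{jj}\Big)\,dU .$$
The second equality is the Harish-Chandra–Itzykson–Zuber formula [8, 10]. In it $T_S=\operatorname{diag}(t_i)_{i\in S}$, $dU$ is Haar measure on the unitary group, and $C_S>0$ does not depend on $x$. By continuity the integral represents $\omega_S$ at ties as well. Thus all $\omega_S$ are positive, $\dim V(x)=L$, and $\pi=\omega/\|\omega\|$ is smooth.

Take $L=N$ and let primes denote differentiation along $a$. The variables $\sum_j a_j(UT_SU^*)_{jj}$ lie, for all $S$, in one interval of length $\Lambda=\tau\sum|a_j|\le\sqrt N\tau\|a\|$. The successive derivatives of $\log\omega_S$ are cumulants of these variables under a probability measure. They are therefore bounded. In particular $\alpha_S=(\log\omega_S)'$ lies in that interval, and $0\le\alpha_S'\le\Lambda^2/4$.

Let a bar denote the average with weights $\pi_S^2$. Then
$$\pi_S'=\pi_S(\alpha_S-\bar\alpha),\qquad
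\pi_S''=\pi_S\Big[(\alpha_S-\bar\alpha)^2+\alpha_S'-\overline{\alpha'}-2\,\overline{(\alpha-\bar\alpha)^2}\Big].$$
Hence $\|\pi'\|\le\Lambda/2$ and $\|\pi''\|\le5\Lambda^2/4$. Further differentiation shows that all higher derivatives are bounded.

Finally, $\langle(I-P)u,v\rangle=\langle\pi\wedge u,\pi\wedge v\rangle$ for $u,v\in\mathbb R^M$. So the derivatives of $P$ are bounded, and $\|P''\|\le2\|\pi''\|+2\|\pi'\|^2\le3\Lambda^2$. ∎

Now let a list $x$ have $p$ entries $-\infty$, $q$ entries $+\infty$, and finite part $x'$. Its *window* is $W=\{p+1,\dots,M-q\}$. Define
$$V(x)=V(x')+\operatorname{span}\{e_i:i\notin W\}.$$
Then $F(x)$ vanishes outside $W$. On $W$ it is the residual of the *truncated problem*, which has the rates $x'$ and only the samples in $W$. Write $X=[-\infty,\infty]^N$.

**Lemma 2.** For $L\le M$, the projector $P$ is continuous on $[-\infty,\infty]^L$, and $\pi$ extends continuously, with nonnegative coordinates. If $x\to\bar x$ in $X$, the first and second derivatives of $P$ in the variables that are finite at $\bar x$ converge to their values at $\bar x$.

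*Proof.* It suffices to let finite lists $x$ tend to $\bar x$. Lemma 1, applied on the window, gives $\dim V(\bar x)=L$. So for the continuity of $P$ we need only show that a limit $\bar r$ of unit vectors $r\perp V(x)$ is orthogonal to $V(\bar x)$.

The function $\langle r,k(\lambda)\rangle$ vanishes on the list $x$, with multiplicities. By Rolle's theorem, $\langle\bar r,k(\lambda)\rangle$ vanishes on the finite part of $\bar x$, with multiplicities.

Suppose that the last nonzero entry of $\bar r$ has index $i>M-q$. Apply $\prod_{l>i}(d/d\lambda-t_l)$, an operator of order less than $q$, to $\langle r,k(\lambda)\rangle$. By Rolle's theorem the result has a zero tending to $+\infty$. But its highest exponent is $t_i$, the corresponding coefficient has a nonzero limit, and its other coefficients are bounded. This is impossible. Hence the last $q$ entries of $\bar r$ vanish, and in the same way so do the first $p$.

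A subspace has at most one unit exterior product with nonnegative coordinates, so $\pi$ converges too. The last assertion follows from the bound on third derivatives and the Arzelà–Ascoli theorem. ∎

Let $\hat x_j$ be the list $x$ with its $j$-th entry removed, and $(x,x_j)$ the list with that entry repeated. Define unit vectors $u_j\perp V(\hat x_j)$ and $v_j\perp V(x)$ by
$$\pi(\hat x_j)\wedge u_j=\pi(x),\qquad \pi(x)\wedge v_j=\pi(x,x_j),$$
where $\pi=1$ for the empty list. Then $u_j\in V(x)$ and $v_j\in V(x,x_j)$. Both are continuous on $X$ by Lemma 2.

**Lemma 3.** There are continuous functions $\sigma_j>0$ on $\mathbb R^N$ such that
$$\partial_jP=\sigma_j(u_jv_j^T+v_ju_j^T),\qquad
\partial_j\phi=-2\sigma_j\langle u_j,y\rangle\langle v_j,y\rangle. \tag{4}$$

*Proof.* The projector $Q=I-P(\hat x_j)$ does not depend on $x_j$. We have $P(x)=P(\hat x_j)+u_ju_j^T$ and $u_j=Qk[x]/\|Qk[x]\|$, where $k[x]=k[x_1,\dots,x_N]$. Since $\partial_jk[x]=k[x,x_j]$,
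$$\partial_ju_j=(I-P(x))\,k[x,x_j]\,/\,\|Qk[x]\|.$$
This is a positive multiple $\sigma_j$ of $v_j$, which gives the first formula. The second follows from $\langle u_j,F\rangle=0$ and $\langle v_j,F\rangle=\langle v_j,y\rangle$. ∎

Let $y$ be given by (1) and let $x\in X$. The best fit in the truncated problem comes from a unique function
$$g(t)=\sum_\xi g_\xi(t)e^{\xi t}.$$
Here $\xi$ runs over the finite values in $x$, and $g_\xi$ is a polynomial of degree $d_\xi-1$, with $0\le d_\xi\le\nu_\xi$. The value $d_\xi=0$ means $g_\xi=0$. Put
$$E(t)=\sum_l b_le^{z_lt}-g(t),\qquad r=F(x),\qquad R(\lambda)=\langle r,k(\lambda)\rangle .$$
Thus $r_i=w_iE(t_i)$ for $i\in W$. We call $x$ *critical* if the derivatives of $\phi$ in all its finite entries vanish.

**Lemma 4.** Let $y$ be positive with $m$ terms, where $m+N\le M$. If $x\in X$ and $F(x)=0$, then every $z_l$ is an entry of $x$. If $m=N$, then $J(z)$ has rank $N$.

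*Proof.* Let $x'$ have length $L$. The function $E$ is a combination of the $m+L$ functions $t^ae^{\xi t}$ belonging to the list $(z,x')$. It vanishes at $|W|=M-N+L\ge m+L$ sample points. By Lemma 1, $E\equiv0$, which gives the first claim.

For $m=N$, (4) gives $\partial_jF(z)=-\sigma_j\langle u_j,y\rangle v_j$. Since $b_j\ne0$, this is a nonzero multiple of $(I-P(z))k'(z_j)$. These vectors are independent because $\dim V(z,z)=2N$. ∎

**Lemma 5.** Let $y$ be positive with $m$ terms, and let $x\in X$ be critical with $r\ne0$.

(i) For every finite value $\xi$ in $x$, the number $d_\xi$ is odd and $g_\xi$ has a positive leading coefficient. The function $R$ has a zero of exact order $d_\xi+1$ at $\xi$, and $R^{(d_\xi+1)}(\xi)>0$.

(ii) $E(t)>0$ for $t\le t_{p+1}$ and for $t\ge t_{M-q}$.

(iii) If $x$ is finite and has no tie, then its amplitudes are positive, $z_1<x_j<z_m$ for all $j$, and $m>N$.

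*Proof.* We bound the number of zeros of $R$ from both sides.

Since $r\perp V(x)$, the function $R$ vanishes at $\xi$ to order at least $\nu_\xi$. If $d_\xi=\nu_\xi$, apply (4) to the truncated problem, with $x_j=\xi$. The fit does not belong to $V(\hat x_j)$, so $\langle u_j,y\rangle\neq0$. Criticality gives $\langle v_j,r\rangle=0$, and the order is at least $\nu_\xi+1$. In every case, therefore, the order is at least $d_\xi+1$.

Put $\kappa_\xi=(d_\xi+1)/2$ if $d_\xi$ is odd and $g_\xi$ has a positive leading coefficient. Otherwise put $\kappa_\xi=\lfloor d_\xi/2\rfloor$. Let $\kappa=\sum\kappa_\xi$. We claim:

(∗) There are no points $a_0<a_1<\dots<a_{2\kappa}$ with $E\le0$ at those of even index and $E>0$ at those of odd index.

Suppose there were. For a small $\varepsilon\in(0,b_1)$, and then a small $\delta>0$, the exponential sum
$$\tilde E(t)=\sum_lb_le^{z_lt}-\varepsilon e^{z_1t}-\sum_\xi g_\xi\Big(\frac{e^{\delta t}-1}{\delta}\Big)e^{(\xi+\delta)t}$$
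is negative at the even points and positive at the odd ones. So it has at least $2\kappa$ zeros to the left of $a_{2\kappa}$.

Its negative coefficients occur only in the blocks of exponents $\xi+\delta,\dots,\xi+d_\xi\delta$, and no other exponent falls inside a block. A block meets at most $\lceil d_\xi/2\rceil$ runs of negative coefficients. It meets at most $\lfloor d_\xi/2\rfloor$ if its last coefficient is positive, which is the case when $g_\xi$ has a negative leading coefficient. Hence there are at most $\kappa$ negative runs and at most $2\kappa$ sign changes.

If the last coefficient of $\tilde E$ is negative, there are fewer than $2\kappa$ sign changes. If it is positive, $\tilde E$ has a further zero beyond $a_{2\kappa}$. Both cases contradict Descartes' rule, and (∗) follows.

By (∗), the vector $r$ has at most $\kappa$ negative runs. Descartes' rule for $R$ now gives
$$\sum_\xi(d_\xi+1)\le\#\{\text{zeros of }R\}\le\#\{\text{sign changes of }r\}\le2\kappa\le\sum_\xi(d_\xi+1).$$
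Equality holds throughout. So every $d_\xi$ is odd, every $g_\xi$ has a positive leading coefficient, and the only zeros of $R$ are the $\xi$, with the even orders $d_\xi+1$. Also $r$ has exactly $\kappa$ negative runs, and its first and last nonzero entries are positive. Thus $R\ge0$, which proves (i).

If $E(t)\le0$ at a point beyond the sample carrying the last nonzero entry of $r$, we contradict (∗). The same holds on the left. This proves (ii).

In case (iii), all $d_\xi$ equal $1$, the amplitudes are positive by (i), and $E$ has at least $2N$ zeros. So the coefficients of $E$ have at least $2N$ sign changes. Only those at the $N$ exponents $x_j$ can be negative. There must therefore be a $z_l$ before, between and after the $x_j$. ∎

**Lemma 6.** Let $y$ and $x$ be as in Lemma 5.

(i) If $x_i=x_j$ is a tie, then $(\partial_i-\partial_j)^2\phi(x)<0$.

(ii) The product $\langle u_j,y\rangle\langle v_j,y\rangle$ is negative if $x_j=+\infty$ and positive if $x_j=-\infty$.

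*Proof.* (i) Work in the truncated problem. Let $\xi=x_i$ and $d=d_\xi$. The part of the fit belonging to $\xi$ is
$$\frac1{2\pi\mathrm i}\oint k(\lambda)H(\lambda)\,d\lambda,\qquad H(\lambda)=\sum_{a=1}^d\frac{\gamma_a}{(\lambda-\xi)^a},\quad\gamma_d>0,$$
with a fixed circle about $\xi$ as contour. Multiply $H$ by $(\lambda-\xi)^2/((\lambda-\xi)^2-\delta^2)$, with $\delta$ small. The product has at most simple poles at $\xi\pm\delta$, and a pole of order at most $\nu_\xi-2$ at $\xi$. The modified fit therefore lies in $V(x+\delta e_i-\delta e_j)$. It differs from the old fit by
$$\frac{\delta^2}{2\pi\mathrm i}\oint \frac{k(\lambda)H(\lambda)}{(\lambda-\xi)^2}\,d\lambda+O(\delta^4).$$
Taking the inner product with $r$ and using Lemma 5(i), we obtain
$$\phi(x+\delta e_i-\delta e_j)\le\phi(x)-2\delta^2\gamma_d\frac{R^{(d+1)}(\xi)}{(d+1)!}+O(\delta^4).$$
The coefficient of $\delta^2$ is negative, as required.

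(ii) Let $x_j=+\infty$ and $i=M-q$. Then
$$V(x,x_j)=V(x)+\mathbb Re_i,\qquad V(x)=V(\hat x_j)+\mathbb Re_{i+1}.$$
The index set of every nonzero coordinate of $\pi(x)$ contains $i+1,\dots,M$. Hence $(-1)^q\pi(x)\wedge e_i$ is a nonzero vector with nonnegative coordinates. So $\langle v_j,e_i\rangle$ has the sign $(-1)^q$. The same argument for $\hat x_j$ gives $\langle u_j,e_{i+1}\rangle$ the sign $(-1)^{q-1}$.

Now $(I-P(x))e_i=\langle v_j,e_i\rangle v_j$, and $y-r-w_{i+1}E(t_{i+1})e_{i+1}$ belongs to $V(\hat x_j)$. Therefore
$$\langle v_j,e_i\rangle\langle v_j,y\rangle=w_iE(t_i),\qquad
\langle u_j,y\rangle=w_{i+1}E(t_{i+1})\langle u_j,e_{i+1}\rangle .$$
Both values of $E$ are positive by Lemma 5(ii), so the product is negative.

For $x_j=-\infty$, use $e_{p+1}$ and $e_p$ in place of $e_i$ and $e_{i+1}$. Both signs are then $(-1)^{N-p}$, and the product is positive. ∎

**Corollary 1.** If $y$ is positive with at most $N$ terms, every local minimizer of $\phi$ on $\mathbb R^N$ fits the data exactly. At every stationary point with nonzero residual, the Hessian has a negative eigenvalue.

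*Proof.* Such a stationary point has a tie by Lemma 5(iii). Apply Lemma 6(i). ∎

We turn to the iteration. For one step (2), let $\rho=F(x)+As$ be the linearized residual, so that $\mu s=-A^T\rho$. Hold $\rho$ fixed and put $\psi(\cdot)=\langle F(\cdot),\rho\rangle$. Then
$$\mu s_j=-\int_0^1\partial_j\psi(x+\theta he_j)\,d\theta. \tag{5}$$
Since $\psi$ is symmetric, the integrals for $i$ and $j$, regarded as functions of $x$, agree when $x_i=x_j$. With $D=\partial_i-\partial_j$, the mean value theorem gives
$$\mu(s_i-s_j)=-\frac{x_i-x_j}2\int_0^1\big[D\partial_i\psi(\tilde x+\theta he_i)-D\partial_j\psi(\tilde x+\theta he_j)\big]\,d\theta. \tag{6}$$
Here $\tilde x$ lies between $x$ and its orthogonal projection on the hyperplane $x_i=x_j$.

Fix positive reference data $y^\circ$ and numbers $\ell,\bar\mu>0$. A superscript $\circ$ marks quantities formed with $y^\circ$. The actual data $y$ need not be positive. Call a step *$\varepsilon$-slow* if
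$$f(x)\ge\ell,\qquad0<\mu\le\bar\mu,\qquad \|s\|,\ |h|,\ \|y-y^\circ\|\le\varepsilon .$$
The following fact will be used repeatedly.

(S) Along a sequence of $\varepsilon$-slow steps with $\varepsilon\to0$ and $x\to\bar x\in X$, we have $\rho\to F^\circ(\bar x)\ne0$, and $\bar x$ is critical for $y^\circ$.

Indeed, $A$ is bounded and $A-J\to0$ by Lemma 1. Hence $\rho-F(x)\to0$. Since $A^T\rho=-\mu s\to0$, also $J^TF\to0$. Lemma 2 permits the passage to the limit.

**Lemma 7.** There are $\varepsilon>0$ and a compact set $\Omega\subset\mathbb R^N$ without ties, depending only on the sampling and on $N,y^\circ,\ell,\bar\mu$, with the following property. If no iterate of (2) has a tie and all but finitely many steps are $\varepsilon$-slow, then all but finitely many iterates lie in $\Omega$.

*Proof.* First, there are $B\ge1$ and $\varepsilon_1>0$ such that every $\varepsilon_1$-slow step satisfies
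$$|x_j|\ge B\quad\Longrightarrow\quad-\operatorname{sgn}(x_j)\,s_j\ge\varepsilon_1\min_{0\le\theta\le1}\sigma_j(x+\theta he_j). \tag{7}$$
Otherwise, letting $\varepsilon_1\to0$ and $B\to\infty$, we find a sequence of violations as in (S), with a fixed $j$ and $\bar x_j=\pm\infty$. By (4) and (5),
$$\mu s_j=\int_0^1\sigma_j\,\big\{\langle u_j,\rho\rangle\langle v_j,y\rangle+\langle v_j,\rho\rangle\langle u_j,y\rangle\big\}\,d\theta,$$
with $\sigma_j,u_j,v_j$ evaluated at $x+\theta he_j$. The expression in braces tends, uniformly in $\theta$, to $\langle u_j(\bar x),y^\circ\rangle\langle v_j(\bar x),y^\circ\rangle$. By Lemma 6(ii), this limit is nonzero and has the sign opposite to that of $\bar x_j$. Since $\mu\le\bar\mu$, (7) holds far out in the sequence, a contradiction.

Second, there is $\varepsilon_2>0$ such that every $\varepsilon_2$-slow step from a point of $[-B-1,B+1]^N$ satisfies
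$$0<|x_i-x_j|\le\varepsilon_2\quad\Longrightarrow\quad\frac{s_i-s_j}{x_i-x_j}\ge\varepsilon_2. \tag{8}$$
Otherwise we find a sequence of violations as in (S), with a tie $\bar x_i=\bar x_j$ in the limit. The integral in (6) then tends to
$$\langle D^2F^\circ(\bar x),F^\circ(\bar x)\rangle=\tfrac12D^2\phi^\circ(\bar x)-\|DF^\circ(\bar x)\|^2 ,$$
which is negative by Lemma 6(i). Again we have a contradiction.

Take $\varepsilon=\min(1,\varepsilon_1,\varepsilon_2/4)$, and discard an initial segment of the run so that all its steps are $\varepsilon$-slow. By (7) the iterates are bounded. Hence the minimum in (7) has a positive lower bound along the run. Each coordinate therefore enters $[-B-1,B+1]$ and stays there.

From then on, (8) multiplies any gap $|x_i-x_j|\le\varepsilon_2$ by at least $1+\varepsilon_2$ at each step. A gap larger than $\varepsilon_2$ cannot fall below $\varepsilon_2/2$ in one step. So all gaps are eventually at least $\varepsilon_2/2$. These bounds define $\Omega$. ∎

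The descent property in the next lemma is of a known type; compare [16].

**Lemma 8.** Let the damping obey (3). Then:

(i) $f(x+s)\le f(x)-K(\|s\|^2-Nh^2)$.

(ii) $|s_i-s_j|\le|x_i-x_j|/\sqrt2$. Thus a step preserves both ties and strict order.

(iii) For almost every $a>0$ there is $\eta_a>0$ such that $f(x)\le a$ implies $f(x+s)\le a$ whenever $|h|\le\eta_a$ and $\|y-y^\circ\|\le\eta_a$.

*Proof.* We may assume $f(x)>0$. From $\mu s=-A^T\rho$ we get
$$f(x)^2=\|\rho\|^2+2\mu\|s\|^2+\|As\|^2 .$$
Hence $\|\rho\|\le f(x)-\mu\|s\|^2/f(x)\le f(x)-2K\|s\|^2$. Lemma 1 gives $\|A-J\|\le\sqrt NK|h|/2$ and
$$f(x+s)\le\|\rho\|+\tfrac12\sqrt NK|h|\,\|s\|+\tfrac12K\|s\|^2\le\|\rho\|+K\|s\|^2+\tfrac18NKh^2 .$$
This proves (i).

The Hessian of $\psi$ has norm at most $K\|\rho\|\le Kf(x)$. So the integral in (6) is at most $2\sqrt2Kf(x)$ in modulus, and (ii) follows.

On each of the $3^N$ faces of $X$, the function $\phi^\circ$ is smooth in the finite variables. By Sard's theorem, the values of $f^\circ$ at critical points form a null set. Let $a>0$ lie outside it. If (iii) failed, there would be steps with $f(x)\le a<f(x+s)$, $h\to0$ and $y\to y^\circ$. By (i), $s\to0$ and $f(x)\to a$. Then (S), with $\ell=a/2$, would give a critical point at which $f^\circ=a$. ∎

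**Theorem 1.** Let $M\ge2N$, let $y^\circ$ be positive with $N$ terms and rates $z$, and fix $\bar c$. There is $\eta>0$ such that the following hold for all data with $\|y-y^\circ\|\le\eta$, all damping sequences (3), and all increments with $|h_n|\le\eta$.

(a) The function $\phi$ has a global minimizer on $\mathbb R^N$, unique up to permutation and without ties. For $y=y^\circ$ it is $z$.

(b) Suppose that $y=y^\circ$ or that $h_n\to0$. From every $x^{(0)}\in\mathbb R^N$ without ties, the iteration (2) converges to the global minimizer whose entries are ordered like those of $x^{(0)}$. From a start with a tie it does not converge to a global minimizer.

(c) If $y=y^\circ$ and $h_n=O(f(x^{(n)}))$, the convergence in (b) is quadratic.

*Proof.* We begin with the local estimate of [2], made uniform in $y$. Let $x^*$ be a stationary point near $z$, and put $f^*=f(x^*)$. For $x$ near $z$,
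$$x+s-x^*=(\mu I+A^TA)^{-1}\Big[\mu(x-x^*)+A^T\big(A(x-x^*)-F(x)+F(x^*)\big)-(A-J(x^*))^TF(x^*)\Big].$$
By Lemma 4, the inverse is uniformly bounded for $(x,h,y)$ near $(z,0,y^\circ)$. So for $0\le\mu\le\bar cf(x)$,
$$\|x+s-x^*\|\le C\big(\|x-x^*\|+|h|+f^*\big)\|x-x^*\|+Cf^*|h|, \tag{9}$$
with a constant $C$ valid throughout a fixed neighborhood.

Choose $\delta>0$ with $6C\delta\le1$, so small that (9) holds when $x$ and $x^*$ are within $2\delta$ of $z$ and $|h|,\|y-y^\circ\|\le\delta$. We also require that no point within $2\delta$ of $z$ have a tie. If in addition $\|x-x^*\|\le\delta$ and $f^*\le\delta$, then
$$\|x+s-x^*\|\le\tfrac12\|x-x^*\|+Cf^*|h|\le\delta. \tag{10}$$
By symmetry, the same estimates hold near every permutation of $z$.

By Lemma 4 and the compactness of $X$, there is $\ell\in(0,\delta]$ such that $f^\circ(x)\le2\ell$ forces $x$ to lie within $\delta/2$ of a permutation of $z$. Require $\eta\le\min(\ell,1,\|y^\circ\|/2)$. Since $|f-f^\circ|\le\eta$, every point with $f\le\ell$ lies in one of these balls.

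In particular the minimizers of $f$ on $X$ lie in these balls, because their value is at most $f(z)\le\eta$. By symmetry each ball contains one. It contains only one, by (10) with $h=\mu=0$, since the step vanishes at a stationary point. This proves (a).

Once an iterate has $f\le\ell$, (10) gives convergence to a global minimizer, provided $f^*h_n\to0$. If $y=y^\circ$, then $f^*=0$ and $f(x)=O(\|x-x^*\|)$, so (9) gives (c). The assertions about order and ties follow from Lemma 8(ii).

It remains to show that every run without ties reaches $f\le\ell$. Take $\varepsilon$ and $\Omega$ from Lemma 7, with $\bar\mu=\bar c(\|y^\circ\|+1)$. By Lemma 5(iii), $\Omega$ contains no critical point for $y^\circ$ with nonzero residual. In view of (S), we may decrease $\varepsilon$ so that no $\varepsilon$-slow step starts in $\Omega$. By Lemma 7, a run without ties then has infinitely many steps that are not $\varepsilon$-slow.

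Require also $\eta\le\varepsilon/\sqrt{2N}$. By Lemma 8(i), a step with $\|s\|>\varepsilon$ lowers $f$ by at least $\Delta=K^\circ\varepsilon^2/4$, since $K\ge K^\circ/2$. Choose finitely many levels $a$ as in Lemma 8(iii) so that every open subinterval of $[0,\|y^\circ\|+1]$ of length $\Delta$ contains one. Finally, require $\eta\le\eta_a$ for each of them.

Every step with $\|s\|>\varepsilon$ now carries $f$ below one of these levels, and $f$ never returns above that level. So there are only finitely many such steps. If $f>\ell$ held along the whole run, all other steps would be $\varepsilon$-slow, which is impossible. None of the requirements on $\eta$ involves $x^{(0)}$. ∎

*Remark 1.* For exact data, the choice $h_n=\min(\eta,f(x^{(n)}))$ meets all conditions of the theorem. It is the capped increment of [2], taken equal in all coordinates. Equal increments supply the symmetry used in (6).

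In the next theorem the number of terms in the data is arbitrary, and the residual need not be small.

**Theorem 2.** Let $M\ge2N$, let $y$ be positive with $m$ terms, and let $h_n\to0$. Assume one of the following:

(A) The damping obeys (3), and $x^{(0)}$ has no tie.

(B) The $\mu_n$ are positive and bounded, no iterate has a tie, and $f(x^{(n+1)})\le f(x^{(n)})-\gamma\|s^{(n)}\|^2$ for all $n$ and some $\gamma>0$.

Then $f(x^{(n)})$ has a limit $f_\infty$, and:

(a) If $m\le N$, then $f_\infty=0$ and $\min_j|x^{(n)}_j-z_l|\to0$ for each $l$. If $m=N$, the iterates converge to a permutation of $z$.

(b) If $f_\infty>0$, the iterates are bounded and bounded away from ties. Every accumulation point is stationary, has $N$ positive amplitudes, and has its rates in $(z_1,z_m)$.

(c) If $t_1\ge0$ and $-\beta\le z_l\le-\alpha<0$ for all $l$, then
$$f_\infty\le\|w\|\Big(\sum_lb_l\Big)\Big(\frac{\beta-\alpha}{\beta+\alpha}\Big)^{2N}.$$

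*Proof.* Take $y^\circ=y$. Under (A), Lemma 8(iii) shows that almost every level is crossed upward only finitely often. Hence $f(x^{(n)})$ converges, and Lemma 8(i) gives $s^{(n)}\to0$. Under (B), both facts are immediate.

If $f_\infty>0$, Lemma 7 applies with $\ell=f_\infty/2$. Together with (S) and Lemma 5(iii), it gives (b) and shows that $m>N$.

Thus $m\le N$ forces $f_\infty=0$. By Lemma 4, every accumulation point in $X$ then contains all the $z_l$. For $m=N$ there are only finitely many such points, so $s^{(n)}\to0$ implies convergence. This proves (a).

For (c), we may assume $f_\infty>0$. Let $x$ be an accumulation point. The function $R$ has double zeros at the $x_j\in(-\beta,-\alpha)$. In the half plane $\operatorname{Re}\lambda\le0$ it is bounded by $\|r\|\|w\|$. Schwarz's lemma gives
$$|R(\lambda)|\le\|r\|\|w\|\prod_j\Big|\frac{\lambda-x_j}{\lambda+x_j}\Big|^2$$
there. Insert this in $\|r\|^2=\langle r,y\rangle=\sum_lb_lR(z_l)$. ∎

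*Remark 2.* Case (B) permits much lighter damping than (3), as long as no exact tie occurs. Let $h_n=0$ and $\mu_n=c_nf(x^{(n)})$, with $c_n\ge c_->0$. Accept a step when the actual decrease of $\phi$ is at least a fixed fraction $\vartheta\in(0,1)$ of the predicted decrease $\phi(x)-\|\rho\|^2$. The predicted decrease is at least $2\mu\|s\|^2$, so accepted steps satisfy the inequality in (B) with $\gamma=\vartheta c_-$.

The proof of Lemma 8 gives
$$f(x+s)\le\|\rho\|+\frac K{2c_n}\big(f(x)-\|\rho\|\big).$$
By convexity of the square, the test is passed once $c_n\ge K/(2-2\vartheta)$. A rule which raises $c_n$ only after a rejection, and then by a fixed factor, therefore keeps the damping bounded.

**Corollary 2.** Theorems 1 and 2 also hold for positive sums of Gaussians $e^{-(t-x)^2/2}$ with unknown centers $x$. They hold as well for positive sums of powers $t^x$, sampled at $t>0$, with unknown exponents $x$. The constants and hypotheses are to be read after the substitutions in the proof.

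*Proof.* For Gaussians, replace $w_i$ by $w_ie^{-t_i^2/2}$. The remaining factor $e^{-x^2/2}$ changes neither $V(x)$ nor the signs of the amplitudes. For powers, replace $t_i$ by $\log t_i$. ∎

## 4. Examples

The three examples below are exact. Each removes one ingredient of Theorem 1.

**Example 1 (no damping).** Take $N=1$, $t=(0,1)$, $w=(1,1)$ and $y=k(0)$. Then
$$u=\frac{(1,e^x)}{\sqrt{1+e^{2x}}},\qquad v=\frac{(-e^x,1)}{\sqrt{1+e^{2x}}},\qquad\sigma=\frac{e^x}{1+e^{2x}}.$$
By (4), the step of Gauss' method is $\langle u,y\rangle\langle v,y\rangle/(\sigma\|y\|^2)=-\sinh x$. For $|x|\ge3$ we have $|x-\sinh x|\ge2|x|$. So Gauss' method diverges from these starts, while the iteration (2), (3) with $h_n=0$ converges from all of them.

**Example 2 (amplitudes of both signs).** Take $N=2$, $t=(0,1,2,3)$, unit weights, and
$$y=16\cdot2^t-3\cdot3^t=(13,23,37,47).$$
Then $y=12.6+11.6\,t+r$, where $r=(0.4,-1.2,1.2,-0.4)$. The vector $r$ is orthogonal to $1,t,t^2$, and $\langle r,t^3\rangle=-2.4$. Near $x=0$, the space $V(x)$ has a basis
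$$g_0=1-\tfrac12x_1x_2t^2+O(\|x\|^3),$$
$$g_1=t+\tfrac12(x_1+x_2)t^2+\tfrac16(x_1^2+x_1x_2+x_2^2)t^3+O(\|x\|^3).$$
Put $Z=12.6(g_0-1)+11.6(g_1-t)$. Then $F=(I-P)(r-Z)$, with $Z=O(\|x\|)$ and $Pr=O(\|x\|^2)$. Consequently
$$\phi(x)\ge\|r\|^2-2\langle r,Z\rangle+O(\|x\|^3)=3.2+9.28\,(x_1^2+x_1x_2+x_2^2)+O(\|x\|^3).$$
Since $\phi(0)=3.2$, the origin is a strict local minimizer, although the data have an exact fit. With $h_n=0$, the iteration (2), (3) never increases $\phi$, and its step tends to zero as $x\to0$. So all starts close enough to the origin are trapped.

**Example 3 (amplitudes not eliminated).** Let $N\ge2$, $M\ge 2N$, and let $y$ be any positive data with $N$ terms. We show that
$$\Phi(a,x)=\Big\|y-\sum_{j=1}^Na_jk(x_j)\Big\|^2,\qquad(a,x)\in\mathbb R^{2N},$$
has a local minimizer with $\Phi>0$, in contrast with Corollary 1. The construction duplicates a term, as Fukumizu and Amari [5] do for neural networks.

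Let $\xi\in[-\infty,\infty]^{N-1}$ minimize the projected problem with $N-1$ rates. Its residual $r$ is nonzero by Lemma 4. It has no tie, by Lemma 6(i). It also has no infinite entry. For if the infinite entries were replaced by $\pm T$, then (4) and Lemma 6(ii) would make $\phi$ strictly increasing in $T$ for large $T$, contrary to minimality. By Lemma 5, the first amplitude $a_1$ is positive and $R''(\xi_1)>0$.

Write the first term as $2a_1k(\xi_1)-a_1k(\xi_1)$. This defines a point of $\mathbb R^{2N}$ with $\Phi=\|r\|^2$. At nearby points these two terms have the form
$$a'k(x')+a''k(x'')=(a'+a'')\,k\Big(\frac{a'x'+a''x''}{a'+a''}\Big)+Z,$$
$$Z=\frac{a'a''(x'-x'')^2}{2(a'+a'')}\,\big(k''(\xi_1)+o(1)\big).$$
Let $\tilde r$ be the residual of the $(N-1)$-term sum obtained by dropping $Z$. Then $\|\tilde r\|\ge\|r\|$ and $\tilde r=r+o(1)$. Since $a'a''<0<a'+a''$, we have $\langle\tilde r,Z\rangle\le0$. Therefore $\Phi=\|\tilde r-Z\|^2\ge\|r\|^2$ near the point, as claimed.

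### Conclusions

For a positive sum of $N$ exponentials sampled at $2N$ or more points, the projected Levenberg-Marquardt method with damping (3) needs nothing of its starting rates except that they differ. Sufficiently small difference increments leave the set of successful starts exactly as it is. So does sufficiently small noise, if the increments tend to zero.

The threshold $\eta$ comes from compactness and is not explicit, and we give no bound on the number of iterations. The test problem in [2] has amplitudes of both signs and is not itself covered. Example 2 shows that Theorem 1 does not extend to signed data in general.
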